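\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ez}{\mathrm{E}_{\theta_0}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\sd}{\bigtriangleup}
\newcommand{\data}{X,Y}

\title{Bayesian Detection of Image Boundaries of General Shape:\\ The Price of Random Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly rescaled squared exponential Gaussian process is known to recover the boundary of a planar star-shaped object from a noisy image at nearly the minimax rate, adaptively to its smoothness. The usual way to handle other shapes is to take a level set of the process. We determine the contraction exponent of the resulting posterior and find that it is not minimax. For $\alpha$-smooth boundaries in $d$ dimensions, $\alpha\ge1$, the worst-case rate is $n^{-\alpha/(\alpha+d_*)}$ up to logarithmic factors, where $d_*=d(d+3)/(d+4)$ lies strictly between $d-1$ and $d$. This holds for every hyperprior satisfying a weak mass condition, and for marginal maximum likelihood. The loss is caused by the way the scale is learned. A deterministic scale gives a polynomially faster rate for every $\alpha\ge1$, and nearly the minimax rate $n^{-\alpha/(\alpha+d-1)}$ for $\alpha\ge1+d/2$. Thus hierarchical and empirical Bayes procedures can lose a power of $n$ against the best member of their own family of priors, in a well-specified model and in the Hellinger distance. The proofs use new estimates for the sign of an entire Gaussian field, including estimates conditional on that sign being prescribed over most of the image.
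\end{abstract}

\section{Introduction}

Locating a tumor in a scan, or an inclusion in a material, amounts to estimating a set from noisy pixels. In the standard model one observes locations $X_i\in T=[0,1]^d$, $d\ge2$, and intensities
\begin{equation}\label{eq:model}
Y_i\mid X_i\sim\begin{cases}f(\cdot;\xi),&X_i\in\Gamma,\\ f(\cdot;\rho),&X_i\notin\Gamma,\end{cases}\qquad i=1,\dots,n,
\end{equation}
where the region $\Gamma$ and the parameters $\xi,\rho$ are unknown. When the boundary is $\alpha$-smooth and the loss is the volume of the symmetric difference, the minimax rate is $n^{-\alpha/(\alpha+d-1)}$ \cite{KT,MT}.

Li and Ghosal \cite{LG} developed a Bayesian theory for this model. They describe the boundary by its radial function and, for $d=2$, give that function a squared exponential Gaussian process prior with a random scale, following van der Vaart and van Zanten \cite{VZ}. Their posterior is minimax up to a logarithmic factor without knowledge of $\alpha$. The region must, however, be star-shaped about a known point. The Gibbs posterior of Syring and Martin \cite{SM} has the same restriction, which rules out holes and multiple objects. More general planar shapes are covered by the non-Bayesian neural network estimator of Kim and Ohn \cite{KO}.

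The established Bayesian remedy is the level set method \cite{ILS}, in which $\Gamma$ is the set where a Gaussian field is positive, often with a hyperprior on the length scale \cite{DIS}. With the kernel of \cite{LG,VZ} the prior is
\begin{equation}\label{eq:prior}
\Gamma=\{x\in T:W(ax)>0\},\qquad \EE\, W(x)=0,\qquad \EE\, W(x)W(x')=e^{-|x-x'|^2}.
\end{equation}
The papers \cite{ILS,DIS} deal with well-posedness and computation. Afkham et al.\ \cite{AKRT} prove consistency, with an upper bound on the rate, for a smoothed level set map and a field whose amplitude is shrunk with $n$. These results leave open whether the adaptive optimality found in \cite{LG} survives the passage to general shapes. We answer this question, and make three contributions.

The first is the exact contraction exponent under random rescaling. Put
\begin{equation}\label{eq:dstar}
d_*=\frac{d(d+3)}{d+4}=d-1+\frac4{d+4}.
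\end{equation}
Up to logarithmic factors, the posterior contracts at the rate $n^{-\alpha/(\alpha+d_*)}$ at all $\alpha$-smooth regions, of any topology, and no faster at a fixed star-shaped one. The hyperprior has essentially no influence, and empirical Bayes gives the same exponent.

The second is that the family \eqref{eq:prior} itself is good enough. With the deterministic scale $a=n^{1/(\alpha+d-1)}$ the posterior is minimax up to a logarithmic factor whenever $\alpha\ge1+d/2$. For planar images with $C^2$ boundaries, for example, the data select $a\approx n^{5/22}$ and the error is $n^{-6/11}$ in the worst case, while $a=n^{1/3}$ gives the optimal $n^{-2/3}$.

The third is a method for analyzing a posterior whose rate is much faster than its prior mass suggests. For the good scale, a small neighborhood of the truth has prior mass at most $e^{-ca^d}$, and $a^d$ exceeds $n$ times the minimax rate by a power of $n$. We divide out this cost by conditioning the field to have the correct sign away from the boundary. The conditioning event is convex, and we show that the conditioned field still obeys local estimates.

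The first two results together bear on Bayesian adaptation in general. Rousseau and Szab\'o \cite{RS} showed, under general conditions, that hierarchical and empirical Bayes posteriors attain the best rate certified by prior mass over the family, and in their examples this is essentially the best rate of any member. Polynomial losses are known for losses not matched to the likelihood, such as pointwise loss \cite{AGR}, and in problems where every Gaussian prior is suboptimal \cite{GRS}. Here the loss is the Hellinger distance and the family contains a nearly minimax member. The mechanism is the catch-up phenomenon of van Erven, Gr\"unwald and de Rooij \cite{EGR}: the marginal likelihood measures cumulative prediction error, including errors that a prior made early and no longer makes. In the familiar examples this costs a logarithmic factor. In ours it costs a power of $n$.

Section~\ref{sec:model} fixes the setting. Section~\ref{sec:main} states the results on posterior convergence, and Section~\ref{sec:field} the properties of the Gaussian field on which they rest. Proofs are collected in Section~\ref{sec:proofs}. Section~\ref{sec:entire} supplies the estimates on entire functions and does not depend on the earlier results.

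\section{Model and Notations}\label{sec:model}

As in \cite{LG}, the pairs $(X_i,Y_i)$ are independent and the design is one of the following.
\begin{itemize}
\item \emph{Completely random}: each $X_i$ is uniform on $T$.
\item \emph{Jittered}: $T$ is divided into $n$ equal blocks and $X_i$ is uniform on the $i$th.
\end{itemize}
Write $\lambda$ for Lebesgue measure, $\theta=(\xi,\rho,\Gamma)$ for the parameter, $\theta_0$ for its true value and $L_n(\theta)$ for the likelihood ratio of $\theta$ to $\theta_0$. Let $h(\phi,\phi')$ be the Hellinger distance between $f(\cdot;\phi)$ and $f(\cdot;\phi')$. Under either design the average squared Hellinger distance between observations is
\[
d_n^2(\theta,\theta')=\int_T h^2\{\phi_\theta(x),\phi_{\theta'}(x)\}\,dx,\qquad \phi_\theta=\xi\Ind_\Gamma+\rho\Ind_{T\setminus\Gamma}.
\]

For $\alpha\ge1$ and $A>2$, let $\mathcal G(\alpha,A)$ consist of the regions $\Gamma_0=\{x\in T:F(x)>0\}$ such that $1/A\le\lambda(\Gamma_0)\le1-1/A$, the function $F:\R^d\to\R$ is $1$-Lipschitz with $\alpha$-H\"older norm at most one, and
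\begin{equation}\label{eq:margin}
\lambda\{x\in[-1,2]^d:|F(x)|\le t\}\le At\qquad\text{for all }t>0.
\end{equation}
For integer $\alpha$, H\"older smoothness means that the derivatives of order $\alpha-1$ are Lipschitz. By a partition of unity, every nonempty open set inside $T$ with a compact $C^\alpha$ boundary belongs to $\mathcal G(\alpha,A)$ for some $A$. For large $A$ the class contains a H\"older ball of boundary fragments, so no estimator converges uniformly faster than $n^{-\alpha/(\alpha+d-1)}$ \cite{KT}.

Throughout, $\ell=\log n$ and $n$ is sufficiently large. The letters $c,C$, and the constants implied by $\lesssim$ and $\asymp$, are positive and may change from line to line. They may depend on $d,\alpha,A$, the noise family, $(\xi_0,\rho_0)$ and the constants in the conditions below, but not on $n$ or $a$.

\section{Posterior convergence}\label{sec:main}

\subsection{General theorem}

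The following conditions are in force for the rest of the paper.
\begin{itemize}
\item[(A)] The parameter set $\Theta\subset\R^p$ is compact. For some $\kappa>0$ and all $\phi,\phi'\in\Theta$,
\[
h(\phi,\phi')\le C|\phi-\phi'|,\qquad \int f(\cdot;\phi)^{1+\kappa}f(\cdot;\phi')^{-\kappa}\le1+Ch^2(\phi,\phi').
\]
\item[(B)] Under the prior, $(\xi,\rho)$ is independent of $(\Gamma,a)$ and lies in a set $\Theta^*\subset\Theta^2$ containing $(\xi_0,\rho_0)$. The ball of radius $t\le1$ about $(\xi_0,\rho_0)$ has prior mass at least $ct^C$.
\item[(C)] $h(\xi_0,\rho)+h(\rho_0,\xi)\ge c_0>0$ for all $(\xi,\rho)\in\Theta^*$.
\end{itemize}
Condition (A) holds on compact subsets of the interior of the natural parameter space of a minimal exponential family. This covers Bernoulli, Poisson, exponential and Gaussian noise. Condition (C) is the order restriction of \cite{LG}. As observed there, it gives
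\begin{equation}\label{eq:compare}
\lambda(\Gamma\sd\Gamma_0)\le C_0\,d_n^2(\theta,\theta_0)
\end{equation}
for some $C_0\ge1$. Indeed, if $h(\xi_0,\rho)\ge c_0/4$, then $\lambda(\Gamma_0\setminus\Gamma)\lesssim d_n^2$. Otherwise $h(\rho_0,\xi)$ and $h(\rho_0,\rho)$ are both at least $c_0/4$, and $d_n^2\gtrsim1$. The set $\Gamma\setminus\Gamma_0$ is treated symmetrically. We therefore state upper bounds for $d_n^2$ and lower bounds for $\lambda(\Gamma\sd\Gamma_0)$, so that each holds for both losses.

We start with a variant of the testing argument of \cite[Theorem 2.4]{GGV} and \cite{GV}. It involves only ratios of prior masses, which will be essential.

\begin{theorem}\label{th:general}
Let the prior on $\Gamma$ be arbitrary, let $k_0\ge\ell$, and suppose that $Z=\Pi\{n\lambda(\Gamma\sd\Gamma_0)\le k_0\}>0$.

(i) With probability at least $1-e^{-k_0}$ we have $\int L_n\,d\Pi\ge Ze^{-Ck_0}$.

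(ii) Let $k_1\ge k_0\ell^2$. Suppose that for each $k\in[k_1,n\ell]$ there is a family $\mathcal S_k$ of at most $e^{k/\ell}$ sets such that
\begin{align}
\Pi\{n\lambda(\Gamma\sd\Gamma_0)\le k\}&\le Ze^{k/\ell},\label{eq:ratio}\\
\Pi\Big\{n\lambda(\Gamma\sd\Gamma_0)\le k,\ \min_{S\in\mathcal S_k}\lambda(\Gamma\sd S)>1/n\Big\}&\le Ze^{-k_0\ell}.\label{eq:sieve}
\end{align}
Then $\Ez\Pi\{nd_n^2(\theta,\theta_0)>k_1\mid\data\}\lesssim e^{-k_0}$.
\end{theorem}

\subsection{Random rescaling}

In \eqref{eq:prior}, let $a\ge1$ be independent of $W$, with a prior satisfying
\begin{itemize}
\item[(D)] $\Pi(t\le a\le2t)\ge\exp(-Ct^d)$ for all large $t$.
\end{itemize}
Gamma priors on $a$ or on $a^d$, as in \cite{LG,VZ}, and log-normal and half-Cauchy priors all qualify after restriction to $[1,\infty)$.

The lower bound holds at regions whose boundary has a ripple of each dyadic frequency. Fix a smooth compactly supported function $\chi$ equal to one near the origin. Let $\chi_j$, $j\ge1$, be translates of $\chi(Cj^2\,\cdot)$ with disjoint supports. Call $\Gamma_0\in\mathcal G(\alpha,A)$ \emph{rippled} if, in some open box within $T$, it coincides with
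\begin{equation}\label{eq:ripple}
\Big\{x:\ x_d<b+\varepsilon\sum_{j\ge1}2^{-j\alpha}\chi_j(x_1)\sin(2^jx_1)\Big\},\qquad 0<\varepsilon\le1.
\end{equation}
Here the first side of the box contains the supports of the $\chi_j$, and the last side contains the range of the function in \eqref{eq:ripple}. The series is $\alpha$-smooth because its terms have disjoint supports. Applying it with a small $\varepsilon$ and a smooth cutoff to a flat face of a smooth convex body gives a rippled region that is star-shaped. Constants in statements about a rippled region may depend on that region.

\begin{theorem}\label{th:random}
Let $\alpha\ge1$ and assume (D). With $d_*$ as in \eqref{eq:dstar}, put
\[
\epsilon_n=n^{-\alpha/(\alpha+d_*)},\qquad a_n^*=(n\epsilon_n)^{1/d}.
\]
(i) Uniformly over $\Gamma_0\in\mathcal G(\alpha,A)$,
\[
\Ez\Pi\big\{d_n^2(\theta,\theta_0)\le\epsilon_n\ell^{C},\ a\le a_n^*\ell\mid\data\big\}\to1.
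\]
(ii) For every rippled $\Gamma_0\in\mathcal G(\alpha,A)$,
\[
\Ez\Pi\big\{\lambda(\Gamma\sd\Gamma_0)\ge\epsilon_n\ell^{-C},\ a\ge a_n^*\ell^{-C}\mid\data\big\}\to1.
\]
(iii) Both statements hold for the empirical Bayes posterior, in which $a$ is set equal to a maximizer of the marginal likelihood over $\{1,\dots,n\}$.
\end{theorem}

\begin{remark}
The exponent has the following heuristic explanation. The image contains $a^d$ nearly independent cells of the field, and giving each the correct sign costs about $a^d$ in log prior mass. To draw boundary detail of frequency $M=au$ with $u\gg1$, the field must shrink to size $e^{-cu^2}$ along the boundary, which is harmless for its sign but costs $a^{d-1}u^{d+3}$. The negative log marginal likelihood ratio thus behaves like the minimum over $M$ of
\[
a^d+M^{d+3}a^{-4}+nM^{-\alpha}.
\]
Minimizing over $a$ as well gives $a=M^{(d+3)/(d+4)}$ and the dimension $d_*$. The term $a^d$ pushes the selected scale down although, as the next theorem shows, most of it does not turn into estimation error.
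\end{remark}

\subsection{Deterministic rescaling}

\begin{theorem}\label{th:fixed}
Let $\alpha\ge1$, let $a=a_n$ be deterministic with $a^d\le n$, and let $u=u_n$ satisfy $\ell\le u\le a/5$. Put
\begin{equation}\label{eq:fixedrate}
\bar\epsilon_n=(au)^{-\alpha}+\frac{a^{d-1}u^{d+3}}n+\Big(\frac{a^d}n\Big)^{1+2/d}.
\end{equation}
Then, uniformly over $\Gamma_0\in\mathcal G(\alpha,A)$,
\[
\Ez\Pi\{d_n^2(\theta,\theta_0)>\bar\epsilon_n\ell^C\mid\data\}\to0.
\]
In particular:

(i) If $\alpha\ge1+d/2$ and $a\asymp n^{1/(\alpha+d-1)}$, the posterior contracts at the minimax rate $n^{-\alpha/(\alpha+d-1)}$ up to a logarithmic factor.

(ii) For every $\alpha\ge1$, some deterministic scale gives a rate $n^{-c}\epsilon_n$ with $c>0$.
\end{theorem}

The good scale can be found from the data if the marginal likelihood is replaced by a hold-out likelihood.

\begin{corollary}\label{cor:holdout}
Under the completely random design, split the sample into halves. For each $a=2^j$, $j\ge0$, with $a^d\le n/2$, draw one $\theta_j$ from the posterior based on the first half. Let $\hat\theta$ be the draw with the largest likelihood on the second half. For every $\alpha\ge1+d/2$, we have $d_n^2(\hat\theta,\theta_0)\le n^{-\alpha/(\alpha+d-1)}\ell^C$ with probability tending to one, uniformly over $\mathcal G(\alpha,A)$.
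\end{corollary}

\begin{remark}
The last term of \eqref{eq:fixedrate} accounts for small spurious islands far from the boundary. We do not prove that it is necessary, so we do not claim that the threshold $1+d/2$ is sharp. The powers of $\log n$ have not been optimized. Fields with a nonzero mean and the cost of posterior sampling are not treated.
\end{remark}

\section{Level sets of the squared exponential process}\label{sec:field}

We write $\PP$ for the law of $W$ and $\HH$ for its reproducing kernel Hilbert space (RKHS). The first lemma shows that prescribing the sign on a fixed portion of the image costs at least a multiple of $a^d$.

\begin{lemma}\label{lem:balance}
For every $a\ge1$, measurable $R\subset T$ and $\eta\in(0,1)$, the set \eqref{eq:prior} satisfies
$\PP\{|\lambda(\Gamma\cap R)-\lambda(R)/2|>\eta\}\le2\exp(-c\eta^4a^d)$.
\end{lemma}

In the rest of this section $1\le a\le n^{1/d}$, and we work in the enlarged image $\Lambda=[0,a]^d$. Put $G(x)=aF(x/a)$, which is $1$-Lipschitz, and $\sigma=\operatorname{sign}G$. For a path $w$, let
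\[
D(w)=\{x\in\Lambda:w(x)>0\}\sd\{x\in\Lambda:G(x)>0\},
\]
so that $\lambda(\Gamma\sd\Gamma_0)=a^{-d}\lambda(D(W))$. By \eqref{eq:margin},
\begin{equation}\label{eq:layer}
\lambda\{x\in[-a,2a]^d:|G(x)|\le r\}\le Ara^{d-1}.
\end{equation}

The paths of $W$ extend to entire functions on $\mathbb C^d$. For $\zeta=x+iy$ and $z\in\mathbb C^d$, define
\begin{equation}\label{eq:localnorm}
w^*(\zeta)=|w(\zeta)|e^{-2|y|^2},\qquad N_z(w)^2=\int_{\mathbb C^d}w^*(\zeta)^2e^{-|\zeta-z|}\,d\zeta.
\end{equation}
A \emph{cell} is a cube $I_z=z+[0,1]^d$, $z\in\Z^d$, that meets $\Lambda$. A path is \emph{tame} if $N_z\le n$ for all cells $I_z$.

\subsection{The field conditioned on its sign}

A cell is a \emph{bulk cell} if it is at distance at least one from $\R^d\setminus\Lambda$ and $|G|\ge\ell$ on it. Let $\mathcal B$ index the bulk cells. By \eqref{eq:layer}, all but $Ca^{d-1}\ell$ cells are bulk cells. For $t\in\R^{\mathcal B}$, set
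\[
\mathcal K(t)=\{w:\sigma w\ge-t_z\text{ on }I_z\text{ for all }z\in\mathcal B\},\qquad p(t)=\PP\{\mathcal K(t)\},\qquad \PP_t=\PP\{\cdot\mid\mathcal K(t)\}.
\]
For a function $g$, write $|g|_{\mathcal B}=\sum_{z\in\mathcal B}\sup_{I_z}|g|$. The next lemma says that, however unlikely $\mathcal K(t)$ is, the cost of a local change in the conditioned field depends only on the size of the change.

\begin{lemma}\label{lem:cond}
The following hold uniformly over vectors $t,t'\ge0$.
\begin{enumerate}[(a)]
\item $p(0)\ge\exp(-Ca^d\ell)$ and $p(t+t')\le p(t)\exp(C\sum_zt'_z)$.
\item $\EE_t\exp\{c\sum_{z\in J}N_z(W)^2\}\le e^{C|J|}$ for every finite $J\subset\Z^d+i\Z^d$.
\item If $E\subset\mathcal K(t)$ is a Borel set with $\PP(E)>0$ and $g\in\HH$, then
\[
\PP(E+g)\ge\PP(E)\exp\Big\{-C|g|_{\mathcal B}-\|g\|_\HH\sqrt{2\log\{1/\PP_t(E)\}}-\tfrac12\|g\|_\HH^2\Big\}.
\]
\end{enumerate}
\end{lemma}

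By part (b) and Proposition~\ref{prop:rkhs}(c), a path fails to be tame with probability at most $e^{-cn^2}$, under $\PP$ and under every $\PP_t$ with $t\ge0$.

Once the sign is correct in the bulk, drawing the boundary has the following additional cost.

\begin{lemma}\label{lem:mass}
If $\ell\le u\le a/5$, then
$\PP\{\lambda(\Gamma\sd\Gamma_0)\le C(au)^{-\alpha}\}\ge p(0)\exp(-Ca^{d-1}u^{d+3})$.
\end{lemma}

Call a bulk cell a \emph{$\delta$-contact} of $w$ if the minimum of $\sigma w$ over it lies in $[-\delta,0]$. Such cells are rare.

\begin{lemma}\label{lem:contact}
If $t\ge0$, $\delta\ge1/n$ and $m\ge\delta a^d\ell^{d+2}$, then the $\PP_t$-probability of at least $m$ $\delta$-contacts is at most $\exp(-cm/\ell^d)$.
\end{lemma}

The event that $D(w)$ is small is not convex, but it can be reduced to the sets $\mathcal K(t)$. Call a bulk cell $I_z$ \emph{large} if $N_z>\ell$. Call it \emph{heavy} if the part of $D(w)$ within distance one of it has volume greater than $\ell^{4d+8}a^d/n$. With a sufficiently large constant $C_1$, put
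\begin{equation}\label{eq:delta}
\delta_n=C_1\ell\,(\ell^{4d+8}a^d/n)^{2/d}.
\end{equation}

\begin{lemma}\label{lem:reduce}
(a) On a bulk cell that is neither large nor heavy, $\sigma w\ge-\delta_n$. If $n\lambda(\Gamma\sd\Gamma_0)\le k$, at most $Ck/\ell^{4d+8}$ cells are heavy.

(b) For every Borel set $E$ of paths and $k>0$,
\[
\PP\{n\lambda(\Gamma\sd\Gamma_0)\le k,\ W\in E\}\lesssim p(0)\exp\big(C\delta_na^d+Ck/\ell^{4d+7}\big)\sup_{t\ge0}\PP_t(E)^{1/2}.
\]
\end{lemma}

\subsection{Flatness and the complexity of the level set}

A \emph{grid cube} is a cube $L(z+[0,1]^d)$, $z\in\Z^d$, whose interior meets $\Lambda$ and whose side $L$ lies in $[\ell,n]\cap\{a2^j:j\in\Z\}$. It is \emph{flat} for $w$ if $|w|\le e^{-L^2}$ on it. Define
\[
\Phi(w)=\sum_{\text{flat grid cubes }Q}(\text{side of }Q)^{2d+2}.
\]
This one functional drives both the upper and the lower bounds. It has nearly exponential tails, it limits the complexity of the level set, and it must be large if the level set has fine ripples.

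\begin{lemma}\label{lem:flat}
For $\ell^2\le s\le n^2$ we have $\PP(\Phi>s)\le e^{-s/\ell^2}$, and the same bound holds under $\PP_t$ for every $t\ge0$.
\end{lemma}

\begin{lemma}\label{lem:code}
For $1\le s\le n^2$ there is a family $\mathcal S(s)$ of subsets of $T$, not depending on $a$, with $\log|\mathcal S(s)|\lesssim s\ell^{3d+3}$ and the following property. If $w$ is tame, $\Phi(w)\le s$ and $D(w)$ is covered by at most $s$ cells, then the region $\Gamma$ defined by $w$ satisfies $\lambda(\Gamma\sd S)\le1/n$ for some $S\in\mathcal S(s)$.
\end{lemma}

\begin{lemma}\label{lem:ripple}
Let $\Gamma_0$ be rippled, and let $M$ be a power of two with $\max(a\ell^4,\ell^8)\le M\le n^{1/\alpha}$. If $w$ is tame and $\lambda(\Gamma\sd\Gamma_0)\le M^{-\alpha}\ell^{-2d}$, then
\[
\Phi(w)\gtrsim\ell^{-4d-4}\min(M^{d+3}a^{-4},M^{d+1}).
\]
\end{lemma}

The idea of bounding the probability of many zeros through the smallness that they force comes from overcrowding estimates for Gaussian analytic functions; see \cite{Kr}.

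\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:general}]
(i) By (A) and independence,
\begin{equation}\label{eq:renyi}
\Ez L_n(\theta)^{-\kappa}\le\exp\{Cnd_n^2(\theta,\theta_0)\}.
\end{equation}
Let $B$ be the set where $n\lambda(\Gamma\sd\Gamma_0)\le k_0$ and $|(\xi,\rho)-(\xi_0,\rho_0)|\le n^{-1/2}$. Then $\Pi(B)\ge Zn^{-C}$, and $nd_n^2\lesssim k_0$ on $B$. By Jensen's inequality, the $(-\kappa)$th power of $\Pi(B)^{-1}\int_BL_n\,d\Pi$ has expectation at most $e^{Ck_0}$. Markov's inequality gives (i).

(ii) We use the tests of Le Cam and Birg\'e \cite[Lemma 2]{GV}. For each $\theta'$ there is a test of $\theta_0$ against the ball $\{\theta:d_n(\theta,\theta')\le c\,d_n(\theta',\theta_0)\}$ with both error probabilities at most $\exp\{-cnd_n^2(\theta',\theta_0)\}$, where $c$ is universal.

Consider the shell $\{j<nd_n^2(\theta,\theta_0)\le2j\}$ for $j=2^ik_1\le2n$, and put $k=2C_0j$. By \eqref{eq:compare}, $n\lambda(\Gamma\sd\Gamma_0)\le k$ on the shell. Remove from it the set in \eqref{eq:sieve}. Each remaining $\theta$ satisfies $nd_n^2(\theta,\theta')\lesssim1$ for one of at most $n^Ce^{k/\ell}$ points $\theta'$, formed from $\mathcal S_k$ and an $n^{-1/2}$-net of $\Theta^2$. The maximum of the corresponding tests has both errors at most $e^{-cj}$. On the event in (i), the expected posterior mass of the shell is therefore at most
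\[
e^{-cj}+\frac{Ze^{k/\ell}e^{-cj}+Ze^{-k_0\ell}}{Ze^{-Ck_0}}.
\]
Summing over the $O(\ell)$ shells proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
\emph{Step 1: Prior concentration.} Put $k_n=n\epsilon_n$, $M_n=\epsilon_n^{-1/\alpha}$ and $u=M_n^{1/(d+4)}$. Then
\[
a_n^*u=M_n,\qquad (a_n^*)^d=(a_n^*)^{d-1}u^{d+3}=M_n^{d+3}(a_n^*)^{-4}=k_n.
\]
Apply Lemmas~\ref{lem:cond}(a) and~\ref{lem:mass} for $a\in[a_n^*,2a_n^*]$ and use (D). With $k_0$ a large multiple of $k_n$, this gives $Z\ge e^{-Ck_n\ell}$. Hence, with probability at least $1-e^{-k_n}$,
\begin{equation}\label{eq:evidence}
\int L_n\,d\Pi\ge e^{-Ck_n\ell}.
\end{equation}
Call a set \emph{negligible} if its expected posterior mass is $O(e^{-k_n})$. Since $\Ez L_n\le1$, any set of prior mass $O(e^{-ck_n\ell^2})$ is negligible. Using this observation for lower bounds is Castillo's method \cite{Ca}.

\emph{Step 2: Large scales.} Choose a set $B$ of intensities whose probability under $\xi_0$ exceeds its probability under $\rho_0$ by some $\Delta>0$. The statistic
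\[
U=\frac1n\sum_{i=1}^n\Ind(Y_i\in B)\Big\{\frac{\Ind(X_i\in\Gamma_0)}{\lambda(\Gamma_0)}-\frac{\Ind(X_i\notin\Gamma_0)}{1-\lambda(\Gamma_0)}\Big\}
\]
has mean $\Delta$ under $\theta_0$. Call $\Gamma$ balanced if $|\lambda(\Gamma\cap R)-\lambda(R)/2|\le\Delta/(6A)$ for both $R=\Gamma_0$ and $R=T\setminus\Gamma_0$. Under any $\theta$ with balanced $\Gamma$, the mean of $U$ is at most $\Delta/3$. By Hoeffding's inequality the test $\Ind(U<2\Delta/3)$ has errors at most $e^{-cn}$, so by \eqref{eq:evidence} the balanced regions form a negligible set. By Lemma~\ref{lem:balance}, the event that $a>a_n^*\ell$ and $\Gamma$ is not balanced has prior mass at most $4e^{-ck_n\ell^d}$. Thus $\{a>a_n^*\ell\}$ is negligible.

\emph{Step 3: Upper bound.} By Step 2 we may apply Theorem~\ref{th:general}(ii) to the prior conditioned on $a\le a_n^*\ell$, for which still $Z\ge e^{-Ck_n\ell}$. Take $k_1=k_n\ell^{4d+10}$. For $k\ge k_1$, the right side of \eqref{eq:ratio} exceeds one. Put $s=k/\ell^{3d+5}$ and $\mathcal S_k=\mathcal S(s)$. There are at most $Ck_n\ell^d\le s$ cells in all. By Lemmas~\ref{lem:flat} and~\ref{lem:code}, the left side of \eqref{eq:sieve} is at most $e^{-s/\ell^2}+e^{-cn^2}\le Ze^{-k_0\ell}$. So $\{nd_n^2>k_1\}$ is negligible, which proves (i).

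\emph{Step 4: Lower bounds.} Let $M\asymp M_n\ell^5$ be a power of two. If $a\le a_n^*\ell$, $W$ is tame and $\lambda(\Gamma\sd\Gamma_0)\le M^{-\alpha}\ell^{-2d}$, then Lemma~\ref{lem:ripple} gives $\Phi>k_n\ell^4$. By Lemma~\ref{lem:flat} this has prior probability at most $e^{-k_n\ell^2}$. Together with Step 2, it follows that $\{\lambda(\Gamma\sd\Gamma_0)\le M^{-\alpha}\ell^{-2d}\}$ is negligible.

Next take a power of two $M\asymp M_n\ell^{-C}$, with $C$ so large that $M^{-\alpha}\ell^{-2d}\ge C_0k_1/n$. By Step 3, the error exceeds $M^{-\alpha}\ell^{-2d}$ only on a negligible set. If it does not, $W$ is tame and $a\le a_n^*\ell^{-C'}$ with $C'$ large, then Lemma~\ref{lem:ripple} again gives $\Phi>k_n\ell^4$. So $\{a\le a_n^*\ell^{-C'}\}$ is negligible, and (ii) follows.

\emph{Step 5: Empirical Bayes.} Condition (D) was used only at $t=a_n^*$, where the uniform prior on $\{1,\dots,n\}$ satisfies it. Under that prior, a maximizer of the marginal likelihood has posterior probability at least $1/n$. The empirical Bayes posterior of $(\theta,a)$ is therefore at most $n$ times the hierarchical one. Since $ne^{-k_n}\to0$, (iii) follows.
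\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Let $k_0$ be a large multiple of $n\bar\epsilon_n$. By Lemma~\ref{lem:mass},
\begin{equation}\label{eq:Zrel}
Z\ge p(0)e^{-Ck_0}.
\end{equation}
By \eqref{eq:fixedrate} and \eqref{eq:delta}, $\delta_na^d\lesssim k_0\ell^{4d+9}$. Take $k_1=k_0\ell^{8d+20}$ and $k\in[k_1,n\ell]$. Lemma~\ref{lem:reduce}(b) and \eqref{eq:Zrel} then give, for every Borel set $E$,
\begin{equation}\label{eq:relative}
\PP\{n\lambda(\Gamma\sd\Gamma_0)\le k,\ W\in E\}\le Z\exp(Ck/\ell^{4d+7})\sup_{t\ge0}\PP_t(E)^{1/2}.
\end{equation}
The factor $p(0)$ has cancelled. Taking for $E$ the whole space proves \eqref{eq:ratio}.

Put $s=k/\ell^{3d+5}$ and $\mathcal S_k=\mathcal S(s)$. Let $E$ be the event that the path is not tame, or $\Phi>s$, or there are at least $s/4$ $\delta_n$-contacts, or there are at least $s/4$ large cells. Under $\PP_t$ these four events have probabilities at most
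\[
e^{-cn^2},\qquad e^{-s/\ell^2},\qquad e^{-cs/\ell^d},\qquad e^{-cs\ell^2}.
\]
The second and third bounds are Lemmas~\ref{lem:flat} and~\ref{lem:contact}. The fourth follows from Lemma~\ref{lem:cond}(b) and a union bound over sets of $\lceil s/4\rceil$ cells. Thus $\PP_t(E)\le\exp(-k/\ell^{4d+6})$, and the right side of \eqref{eq:relative} is at most $Ze^{-k_0\ell}$.

Suppose that $n\lambda(\Gamma\sd\Gamma_0)\le k$ and $W\notin E$. By Lemma~\ref{lem:reduce}(a), a cell meeting $D(W)$ is large, heavy, a $\delta_n$-contact or not a bulk cell. There are at most $s/2+Ck/\ell^{4d+8}+Ca^{d-1}\ell\le s$ such cells. Lemma~\ref{lem:code} now yields \eqref{eq:sieve}, and Theorem~\ref{th:general} proves the main assertion.

For (i), take $u=\ell$. The first two terms of \eqref{eq:fixedrate} are of the minimax order up to logarithms. The third is at most of that order when $(\alpha-1)(1+2/d)\ge\alpha$, that is, when $\alpha\ge1+d/2$.

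For (ii), take $a=a_n^*n^{(d+1)\eta}$ and $u=M_n^{1/(d+4)}n^{-d\eta}$, with $M_n=\epsilon_n^{-1/\alpha}$. The three terms become $\epsilon_nn^{-\alpha\eta}$, $\epsilon_nn^{-(3d+1)\eta}$ and $\epsilon_n^{1+2/d}n^{(d+1)(d+2)\eta}$. For small $\eta>0$ the choice is admissible and all three are polynomially smaller than $\epsilon_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holdout}]
By Theorem~\ref{th:fixed}(i), with probability tending to one some draw satisfies $d_n^2\le\epsilon:=n^{-\alpha/(\alpha+d-1)}\ell^C$. Condition on the first half and on the draws. By \eqref{eq:renyi}, the hold-out likelihood ratio of that draw exceeds $e^{-Cn\epsilon}$ with probability tending to one. For any draw, the square root of the hold-out likelihood ratio has mean at most $e^{-cnd_n^2}$. By Markov's inequality, with probability tending to one none of the $O(\ell)$ draws with $d_n^2>\ell\epsilon$ reaches $e^{-Cn\epsilon}$.
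\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Choose $(2/\eta)$-Lipschitz functions $\varphi_\pm$ with
\[
\Ind(v>\eta/2)\le\varphi_-(v)\le\Ind(v>0)\le\varphi_+(v)\le\Ind(v>-\eta/2).
\]
The means of $\int_R\varphi_\pm(W(ax))\,dx$ are within $\eta/2$ of $\lambda(R)/2$. The spectral density of $W$ is bounded, so $\|g\|_{L_2(\R^d)}\lesssim\|g\|_\HH$. Both functionals are therefore Lipschitz along $\HH$ with constant $Ca^{-d/2}/\eta$, and the Gaussian concentration inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Write $\langle W,g\rangle$ for the Gaussian variable associated with $g\in\HH$, and $K_x=e^{-|\cdot-x|^2}$. We use four known facts.

First, the Cameron--Martin formula and Jensen's inequality give
\begin{equation}\label{eq:CM}
\PP(E+g)\ge\PP(E)\exp\{-\EE(\langle W,g\rangle\mid E)-\|g\|_\HH^2/2\}.
\end{equation}
Second, if $V$ is sub-Gaussian with parameter $v$ about its mean under a law $P$, then conditioning on $E$ changes its mean by at most $v\sqrt{2\log\{1/P(E)\}}$. In particular $m_t=\EE_tW$ belongs to $\HH$, with $\|m_t\|_\HH^2\le2\log\{1/p(t)\}$. Third, Gaussian measures are log-concave \cite{Bo}, so $\log p$ is concave on $\R^{\mathcal B}$.

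Fourth, Harg\'e's inequality \cite{Ha} states that if $V$ has a log-concave density with respect to the standard normal law of $V_0$ on $\R^N$, then $\EE\varphi(V-\EE V)\le\EE\varphi(V_0)$ for convex $\varphi$. By log-concavity it applies to the first $N$ coordinates of $W$ under $\PP_t$, in any orthonormal basis of $\HH$. Hence $\langle W,g\rangle$ is sub-Gaussian with parameter $\|g\|_\HH$ under $\PP_t$. Letting $N\to\infty$ and using Fatou's lemma,
\begin{equation}\label{eq:harge}
\EE_t\varphi(W-m_t)\le\EE\varphi(W)
\end{equation}
for nonnegative convex $\varphi$ that are continuous for the norm $N_0$.

\emph{Part (a).} Let $\sigma_z$ be the value of $\sigma$ on the bulk cell $I_z$, and put $f_0=2e^d\sum_{z\in\mathcal B}\sigma_zK_z$. Bulk cells of opposite signs are at least $2\ell$ apart. Hence $\sigma f_0\ge1$ on every bulk cell, while $\|f_0\|_\infty\lesssim1$ and $\|f_0\|_\HH^2\lesssim a^d$. The symmetric event $\{\sup_\Lambda|W|\le C\sqrt\ell\}$ has probability at least $1/2$ by Proposition~\ref{prop:rkhs}. Its translate by $C\sqrt\ell f_0$ lies in $\mathcal K(0)$, so \eqref{eq:CM} gives the bound on $p(0)$. It follows that $\|m_t\|_\HH^2\lesssim n\ell$ for $t\ge0$.

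For $x\in I_z$, $z\in\mathcal B$, define
\begin{equation}\label{eq:bump}
g_x=\sigma_zK_x+n^{-3}f_0.
\end{equation}
Then $\sigma g_x\ge0$ on all bulk cells, $\sigma g_x\ge e^{-d}$ on $I_z$, and $\|g_x\|_\HH\le2$. With $e_z$ the coordinate vector, we claim that
\begin{equation}\label{eq:onecell}
p(t-e_z)\ge c\,p(t)\qquad(t\ge0,\ z\in\mathcal B).
\end{equation}
Let $b_0=\EE\sup_{I_z}|W|$, which does not depend on $z$. If $\sigma m_t\ge1+2b_0$ throughout $I_z$, then by \eqref{eq:harge} and Markov's inequality, $\sigma W\ge1$ on $I_z$ with $\PP_t$-probability at least $1/2$. This implies \eqref{eq:onecell}. Otherwise $\sigma_zm_t(x)<1+2b_0$ at some $x\in I_z$, and
\[
\EE_t\langle W,g_x\rangle\le1+2b_0+n^{-3}\|m_t\|_\HH\|f_0\|_\HH\le C.
\]
Since $\mathcal K(t)+e^dg_x\subset\mathcal K(t-e_z)$, \eqref{eq:onecell} now follows from \eqref{eq:CM}.

With $S=\sum_zt'_z$, we have $(1+S)t=(t+t')+\sum_zt'_z(t-e_z)$. Concavity of $\log p$ and \eqref{eq:onecell} give $\log p(t+t')\le\log p(t)+CS$, which proves (a).

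\emph{Parts (b) and (c).} For real $v$, the set $\mathcal K(t)+vg$ lies in $\mathcal K(t+t')$ with $t'_z=|v|\sup_{I_z}|g|$. Compare the upper bound from (a) with the lower bound \eqref{eq:CM}, and let $v\to0$ from both sides. We obtain
\begin{equation}\label{eq:pressure}
|\EE_t\langle W,g\rangle|\le C|g|_{\mathcal B}\qquad(g\in\HH).
\end{equation}
Part (c) follows from \eqref{eq:CM}, \eqref{eq:pressure} and sub-Gaussianity under $\PP_t$.

Apply \eqref{eq:pressure} to the real and imaginary parts of $x\mapsto\exp\{-\sum_j(x_j-\zeta_j)^2\}$, which represent evaluation at $\zeta\in\mathbb C^d$. This gives $|m_t(\zeta)|\lesssim e^{|\operatorname{Im}\zeta|^2}$, and so $N_z(m_t)\lesssim1$ for every $z$. Part (b) follows from $N_z(W)^2\le2N_z(W-m_t)^2+C$, \eqref{eq:harge} and Proposition~\ref{prop:rkhs}(c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Put $r=5u$ and $\Sigma=\{x\in\Lambda:|G(x)|\le5r\}$. We start from the conditioned field, cancel it on $\Sigma$, and add a function with the desired sign.

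\emph{Step 1: Fixing the field on $\Sigma$.} By Lemma~\ref{lem:cond}(b), with $\PP_0$-probability at least $1/2$ we have $N_z\le\ell$ for all $z\in\Z^d+i\Z^d$ with $|z|\le n$. Such paths are tame. By \eqref{eq:layer}, $\Sigma$ is covered by $O((a/r)^{d-1})$ cubes of side $r$. Apply Proposition~\ref{prop:local}(a) on each of them and use the pigeonhole principle, as in the passage from entropy to small balls in \cite{KL}. We obtain a Borel set $E\subset\mathcal K(0)$ of such paths with
\begin{equation}\label{eq:pigeon}
\PP_0(E)\ge\exp(-Ca^{d-1}r^{d+3}),\qquad \sup_\Sigma|w-w'|\le e^{-2r^2}\quad(w,w'\in E).
\end{equation}

\emph{Step 2: Cancelling it.} Fix $w_0\in E$ and let $\Omega=\{\zeta\in\mathbb C^d:\operatorname{dist}(\zeta,\Sigma)\le2r\}$, which has volume $O(a^{d-1}r^{d+1})$. Define $v$ by restricting the integral in the reproducing formula \eqref{eq:reproduce} for $w_0$ to $\Omega$. It is real on $\R^d$ because $\Omega$ is invariant under conjugation. By Proposition~\ref{prop:rkhs}(b), $w_0^*\lesssim\ell$ on $\Omega$, and $w_0^*(\zeta)\lesssim\ell e^{|\zeta-x|/2}$ for all $\zeta$ and all $x\in\Lambda$. Since $v$ is the orthogonal projection of $w_0\Ind_\Omega$,
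\[
\|v\|_\HH^2\lesssim\ell^2a^{d-1}r^{d+1}.
\]
By \eqref{eq:kernelmod}, $|v(x)|\lesssim\ell\int_\Omega e^{-|x-\zeta|^2}d\zeta$ for real $x$. Hence $|v|\lesssim\ell$ on $\R^d$ and $|v|_{\mathcal B}\lesssim\ell a^{d-1}r^{d+1}$. Also $|v|\lesssim\ell e^{-r^2/2}$ where $|G|\ge8r$, because such points are at distance at least $r$ from $\Omega$. Finally, for $x\in\Sigma$,
\[
|w_0(x)-v(x)|\lesssim\ell\int_{|\zeta-x|>2r}e^{-|\zeta-x|^2+|\zeta-x|/2}\,d\zeta\lesssim e^{-2r^2}.
\]

\emph{Step 3: Imposing the sign.} Take $f$ and $\tau$ from Proposition~\ref{prop:sign}, and put $g=-v+C_2\ell f$ with $C_2$ large. Let $w\in E$, and let $x\in\Lambda$ satisfy $|G(x)|\ge\tau$. We check that $\sigma(w+g)>0$ at $x$.
\begin{itemize}
\item If $x\in\Sigma$, then $|w-v|\lesssim e^{-2r^2}$, whereas $\sigma f\gtrsim\tau e^{-r^2/4}$ and $\tau\ge n^{-C}$.
\item Suppose that $x\notin\Sigma$, and that either $|G(x)|\le8r$ or $x$ is within distance two of $\partial\Lambda$. Then $|w|+|v|\lesssim\ell$ and $\sigma f\gtrsim1$.
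\item In the remaining case $x$ lies in a bulk cell and $|G(x)|>8r$. Then $\sigma w\ge0$, $|v|\lesssim\ell e^{-r^2/2}$ and $\sigma f\gtrsim e^{-r^2/4}$.
\end{itemize}
So $D(w+g)\subset\{|G|<\tau\}$, and by \eqref{eq:layer} every path in $E+g$ has $\lambda(\Gamma\sd\Gamma_0)\le A\tau/a\lesssim(au)^{-\alpha}$. Since $\ell\le r$ and $d\ge2$, both $\|g\|_\HH^2$ and $|g|_{\mathcal B}$ are $O(a^{d-1}r^{d+3})$. Lemma~\ref{lem:cond}(c) and \eqref{eq:pigeon} complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contact}]
Among $m$ cells one can find $m'=\lceil cm/\ell^d\rceil$ at mutual distances at least $\ell$. Fix such an index set $J\subset\mathcal B$. Let $E\subset\mathcal K(t)$ be the event that all of its cells are $\delta$-contacts. We claim that
\begin{equation}\label{eq:contact}
\PP_t(E)\le(C\delta\ell)^{m'}.
\end{equation}
As $\delta\ge1/n$, we may assume that $\PP_t(E)\ge n^{-m'}$.

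For $b\in(2e^d\delta\Z\cap[0,1/\ell])^J$, put $g^b=\sum_{z\in J}b_zg_z$, with $g_z$ from \eqref{eq:bump}. Each set $E+g^b$ lies in $\mathcal K(t)$, and these sets are disjoint. Indeed, suppose that $w+g^b=w'+g^{b'}$ with $w,w'\in E$ and $b_z>b'_z$. On $I_z$ the other functions $g_{z'}$ are $O(n^{-3})$, so $\sigma(w'-w)\ge2\delta-O(n^{-2})>\delta$ there. Then $I_z$ cannot be a $\delta$-contact of both paths.

We have $|g^b|_{\mathcal B}\lesssim m'$ and $\|g^b\|_\HH^2\lesssim m'/\ell^2$. By Lemma~\ref{lem:cond}(c), $\PP_t(E+g^b)\ge e^{-Cm'}\PP_t(E)$. There are at least $(2e^d\delta\ell)^{-m'}$ vectors $b$, which proves \eqref{eq:contact}. There are at most $(ea^d/m')^{m'}$ sets $J$, and $m'\gtrsim\delta a^d\ell^2$. A union bound gives probability at most $e^{-m'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
(a) Let $I_z$ be a bulk cell that is not large, and suppose that $\sigma w(x)=-v<0$ at some $x\in I_z$. The unit ball about $x$ lies in $\Lambda$, and $\sigma$ is constant on it. By Proposition~\ref{prop:rkhs}(b), $|w|$ and the norm of the Hessian of $w$ are at most $C\ell$ there. By Taylor's formula, $\sigma w<0$ on the half of the ball of radius $\{v/(C\ell)\}^{1/2}$ about $x$ on which the linear term is nonpositive. So $D(w)$ has volume at least $c(v/\ell)^{d/2}$ within distance one of $I_z$. If the cell is not heavy, this forces $v\le\delta_n$. The bound on the number of heavy cells holds because the unit neighborhoods of the cells have bounded overlap.

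(b) Label a path by its set $J_1$ of large cells, the integers $j_z=\lfloor N_z\rfloor$ for $z\in J_1$, and its set $J_2$ of heavy cells. By (a) and Proposition~\ref{prop:rkhs}(b), the paths with a given label lie in $\mathcal K(t)$, where
\[
t_z=\delta_n+Cj_z\Ind(z\in J_1)+C\ell\,\Ind(z\in J_2).
\]
By Lemma~\ref{lem:cond}(b), the label has $\PP_t$-probability at most $\exp\{\sum_{z\in J_1}(C-cj_z^2)\}$. By Lemma~\ref{lem:cond}(a) and the Cauchy--Schwarz inequality, the paths in $E$ with this label have $\PP$-probability at most
\[
p(0)\exp\Big\{C\delta_na^d+C\ell|J_2|+\sum_{z\in J_1}(Cj_z-cj_z^2)\Big\}\PP_t(E)^{1/2}.
\]
Summation over $J_1$ and the $j_z$ contributes a factor at most $(1+\sum_{j>\ell-1}e^{Cj-cj^2})^n\le2$. Summation over $J_2$ with $|J_2|\le Ck/\ell^{4d+8}$ contributes at most $2\exp(Ck/\ell^{4d+7})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
There are $O(\ell)$ admissible sides. If $\Phi>s$, then for one of them, say $L$, at least $m=\lceil cs/(\ell L^{2d+2})\rceil$ grid cubes of side $L$ are flat. Call this event $E_L$.

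The spectral density of $W$ is $(4\pi)^{-d/2}e^{-|\omega|^2/4}$. We can therefore write $W=W'+V$ with independent stationary summands, where $V$ has variance $e^{-L^2}$ and a constant spectral density on $[-L/\sqrt d,L/\sqrt d]^d$. The values of $V$ on the lattice $(\pi\sqrt d/L)\Z^d$ are independent. Given $W'$, the events $\{|W(x)|\le e^{-L^2}\}$ at lattice points $x$ are thus independent, each with probability at most $e^{-L^2/2}$. A cube of side $L$ has at least $cL^{2d}$ lattice points in its interior, and there are at most $n^{2m}$ choices of $m$ cubes. Hence
\[
\PP(E_L\mid W')\le n^{2m}e^{-cmL^{2d+2}}\le e^{-cs/\ell}.
\]
Summing over $L$ proves the bound under $\PP$.

Since $L\ge\ell$, Gaussian concentration gives $\sup_\Lambda|V|\le n^{-2}$ except with probability $e^{-n^3}$. Let $t'$ be the vector with all entries $n^{-2}$. Then
\[
\PP\{E_L\cap\mathcal K(t)\}\le e^{-cs/\ell}\PP\{W'\in\mathcal K(t+t')\}+e^{-n^3}\le2e^{-cs/\ell}p(t+2t')+e^{-n^3}.
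\]
By Lemma~\ref{lem:cond}(a), $p(t+2t')\le2p(t)$ and $p(t)\ge e^{-Cn\ell}$. Dividing by $p(t)$ and summing over $L$ proves the bound under $\PP_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
The largest grid cube contains $\Lambda$. It is not flat, since $\Phi\le n^2$. Cover $D(w)$ by at most $2^ds$ grid cubes of the smallest side. Replace each by the smallest non-flat grid cube containing it, and keep the maximal cubes so obtained. They cover $D(w)$ and have disjoint interiors. Each has the smallest side or has a flat child, so their sides satisfy $\sum L^{2d+2}\lesssim s\ell^{2d+2}$.

By Proposition~\ref{prop:local}(b), $|w|\ge e^{-CL^2\ell}$ on each of these cubes outside a set of volume $n^{-3}$. By Proposition~\ref{prop:local}(a), $w$ is within half of this bound of a function from a fixed list, whose logarithmic size is $O((L^2\ell)^{d+1})$. Define $S$ through the sign of this function on each selected cube, scaled back to $T$, and let $S$ agree with $\Gamma_0$ elsewhere. There are $O(n)$ selected cubes, so $\lambda(\Gamma\sd S)\le1/n$.

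After scaling by $1/a$, grid cubes are standard dyadic cubes. When a cube is mapped to the unit cube, the list can be taken to depend only on $n$ and $\lceil L\rceil$. Thus $S$ is specified, without reference to $a$, by $O(s)$ dyadic cubes and integers $\lceil L\rceil$, each with $n^C$ possible values, and one list entry per cube. The logarithm of the number of possibilities is $O(s\ell+s\ell^{2d+2}\ell^{d+1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ripple}]
Let $M=2^j$ and $u=M/a$. Since $j\lesssim\ell$, the function $\chi_j$ equals one on an interval of length at least $c\ell^{-2}$. So $\Lambda$ contains a box $P$, centered at height $ab$, whose first $d-1$ sides have length $b_0=ca\ell^{-2}$ and whose last side has length $\varepsilon aM^{-\alpha}\le1$, with the following property. Along every line in $P$ parallel to the first axis, $a\Gamma_0$ and its complement alternate in intervals with lengths between $2\pi/(3u)$ and $4\pi/(3u)$.

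Let $L$ be the largest admissible side not exceeding $\ell^{-2}\min(u,\sqrt M)$, and let $b_1=\min(L,b_0/2)$. The box $P$ contains at least $c\max(1,b_0/L)^{d-1}$ congruent boxes, lying in distinct grid cubes of side $L$, whose first $d-1$ sides have length $b_1$ and whose thickness is half that of $P$. They fill a fixed fraction of $P$. By hypothesis $\lambda(D(w))\lesssim\ell^{-2}\lambda(P)$. Hence in at least half of these boxes, $D(w)$ occupies a fraction at most $1/100$.

Fix such a box and let $Q$ be its grid cube. On at least half of its segments parallel to the first axis, $D(w)$ occupies a fraction at most $1/50$. On such a segment, a fixed fraction of the pairs of consecutive intervals contain a correctly classified point in each member. So $w$ has at least $cb_1u$ zeros on the segment.

Suppose that $Q$ is not flat. These segments sweep out a volume greater than $n^{-3}$. By Proposition~\ref{prop:local}(b), one of them contains a point where $|w|\ge e^{-CL^2\ell}$. By Proposition~\ref{prop:local}(c), it carries at most $CL^2\ell$ zeros. This is a contradiction, because
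\[
L^2\ell\le\ell^{-1}\min(Lu,M\ell^{-2})\lesssim b_1u/\ell.
\]
So $Q$ is flat, and $\Phi(w)\gtrsim\max(1,b_0/L)^{d-1}L^{2d+2}$. If $u\le\sqrt M$, this is at least a multiple of $\ell^{-4d-4}a^{d-1}u^{d+3}=\ell^{-4d-4}M^{d+3}a^{-4}$. Otherwise it is at least a multiple of $\ell^{-4d-4}M^{d+1}$.
\end{proof}

\section{Estimates for entire functions}\label{sec:entire}

All entire functions called $w$ below are real on $\R^d$. For $\zeta=x+iy\in\mathbb C^d$, put $d\mu(\zeta)=(2/\pi)^de^{-4|y|^2}d\zeta$. The first proposition is a form of the classical description of the Bargmann space \cite{Ba}.

\begin{proposition}\label{prop:rkhs}
(a) The space $\HH$ consists of the entire functions $w\in L_2(\mu)$, with the norm of $L_2(\mu)$. The process $W$ is a Gaussian element of the completion of $\HH$ for the norm $N_0$. Every $w$ in this completion is entire and satisfies
\begin{equation}\label{eq:reproduce}
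w(z)=\int w(\zeta)\exp\Big\{-\sum_j(z_j-\bar\zeta_j)^2\Big\}\,d\mu(\zeta).
\end{equation}
On $L_2(\mu)$, this integral operator is the orthogonal projection onto the entire functions.

(b) For such $w$, we have $w^*(\zeta)\lesssim N_z(w)e^{|\zeta-z|/2}$ for all $\zeta,z\in\mathbb C^d$. In particular, $w$ and its derivatives of order at most two are $O(N_z(w))$ within distance one of a cell $I_z$.

(c) $\EE\exp\{c\sum_{z\in J}N_z(W)^2\}\le e^{C|J|}$ for every finite $J\subset\Z^d+i\Z^d$.
\end{proposition}

\begin{proof}
The squared RKHS norm is $(2\pi)^{-d}\pi^{-d/2}\int|\hat w(\omega)|^2e^{|\omega|^2/4}d\omega$. By Plancherel's theorem,
\[
\int|w(x+iy)|^2dx=(2\pi)^{-d}\int|\hat w(\omega)|^2e^{-2\omega\cdot y}d\omega,
\]
and integration in $y$ identifies the two norms. The reproducing kernel is the analytic continuation of the covariance. This gives \eqref{eq:reproduce} on $\HH$ and the statement about the projection. A direct computation shows that
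\begin{equation}\label{eq:kernelmod}
\Big|\exp\Big\{-\sum_j(z_j-\bar\zeta_j)^2\Big\}\Big|\,e^{-2|\operatorname{Im}z|^2-2|\operatorname{Im}\zeta|^2}=e^{-|z-\zeta|^2}.
\end{equation}
The Cauchy--Schwarz inequality gives the first bound in (b) on $\HH$, and Cauchy's estimates give the second. Both, and \eqref{eq:reproduce}, extend to the completion by continuity.

For an orthonormal basis $(w_j)$ of $\HH$ we have $\sum_jw_j^*(\zeta)^2=1$. Hence $\sum_jN_z(w_j)^2$ is a finite constant, and the Gaussian series for $W$ converges almost surely for $N_0$. This completes (a). It also shows that the quadratic form $\sum_{z\in J}N_z^2$ has trace $O(|J|)$ on $\HH$. Its operator norm is $O(1)$, because $\sum_ze^{-|\zeta-z|}$ is bounded. Diagonalizing the form gives (c).
\end{proof}

For a cube $Q\subset\R^d$ of side $L\in[\ell,n]$, let $\mathcal W(Q)$ be the class of entire functions bounded by $e^{C_3L^2}$ on the complex ball of radius $8dL$ about the center of $Q$. By Proposition~\ref{prop:rkhs}(b), the constant $C_3$ can be fixed so that every tame path lies in $\mathcal W(Q)$ whenever $Q$ meets $\Lambda$. Part (b) of the next proposition is a crude Remez-type inequality; see \cite{NSV} for sharp versions.

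\begin{proposition}\label{prop:local}
(a) For $t\ge L^2$, the class $\mathcal W(Q)$ has an $e^{-t}$-net for the supremum norm on $Q$ with at most $\exp(Ct^{d+1})$ elements.

(b) If $w\in\mathcal W(Q)$ and $\sup_Q|w|>e^{-L^2}$, then $\lambda\{x\in Q:|w(x)|<e^{-CL^2\ell}\}\le n^{-3}$.

(c) If $w\in\mathcal W(Q)$, $x\in Q$ and $|w(x)|\ge e^{-t}$ with $t\ge L^2$, then $w$ has at most $Ct$ zeros on any segment in $Q$ through $x$.
\end{proposition}

\begin{proof}
(a) Expand $w$ in powers of $(x-x_Q)/L$, where $x_Q$ is the center of $Q$. The coefficients are bounded by $e^{C_3L^2}$, and each variable is at most $1/2$ in modulus on $Q$. Truncate at degree $Ct$ in each variable, and round the $O(t^d)$ remaining coefficients to multiples of $e^{-Ct}$.

(c) For a real unit vector $e$, the function $\psi(z)=w(x+\sqrt d\,Lze)$ is bounded by $e^{C_3L^2}$ on $|z|\le4$. By Jensen's formula it has at most $Ct$ zeros in $|z|<2$.

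(b) Choose $x\in Q$ with $|w(x)|>e^{-L^2}$. For each $e$, the function $\psi$ has $N\lesssim L^2$ zeros $z_j$ in $|z|<2$. Divide $\psi$ by the Blaschke product of these zeros for that disc. The quotient has no zeros there, is bounded by $e^{C_3L^2}$, and has modulus at least $e^{-L^2}$ at the origin. By Harnack's inequality its modulus is at least $e^{-CL^2}$ on $|z|\le1$. Hence
\[
|\psi(z)|\ge e^{-CL^2}\prod_j(|z-z_j|/3),\qquad|z|\le1.
\]
With $\eta=n^{-d-6}$, it follows that $|\psi|\ge e^{-CL^2\ell}$ on $[0,1]$ outside a set of length $2N\eta$. In polar coordinates about $x$, the exceptional set has volume $O(L^{d+2}\eta)\le n^{-3}$.
\end{proof}

The last proposition constructs an element of $\HH$ whose sign resolves the boundary at frequency $u$. The function $g$ in its proof carries the sign but can be exponentially large in $u^2$ off the real axis. Multiplying it by a positive envelope that is exponentially small near the boundary makes the norm polynomial and leaves the sign unchanged.

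\begin{proposition}\label{prop:sign}
Let $a^d\le n$, $\ell\le u\le a/5$, $r=5u$ and $\tau=Ca^{1-\alpha}u^{-\alpha}$ with $C$ large. There is $f\in\HH$ with $\|f\|_\HH^2+|f|_{\mathcal B}\lesssim a^{d-1}r^3$ such that, for $x\in\Lambda$:
\begin{enumerate}[(a)]
\item if $|G(x)|\ge\tau$, then $\sigma f(x)\gtrsim\min\{|G(x)|,1\}e^{-r^2/4}$;
\item if $|G(x)|\ge5r$, and either $|G(x)|\le8r$ or $\operatorname{dist}(x,\partial\Lambda)\le2$, then $\sigma f(x)\gtrsim1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The sign.} Let $\psi_0$ be a real even function whose Fourier transform is smooth, equals one on the unit ball and vanishes outside the ball of radius two. Put $\psi(x)=u^d\psi_0(ux)e^{-|x|^2/2}$. Then $\hat\psi$ is the convolution of $\hat\psi_0(\cdot/u)$ with the standard normal density $\gamma$. Hence $\int\psi-1$ and the moments of $\psi$ of any fixed positive order are $O(e^{-u^2/4})$, which is smaller than every power of $1/n$. Moreover $\int|\psi(x)||x|^j\,dx\lesssim u^{-j}$ for fixed $j\ge0$, and
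\begin{equation}\label{eq:psi}
|\psi(x+iy)|\lesssim u^de^{2u|y|+|y|^2/2-|x|^2/2}\le u^de^{2u^2+|y|^2-|x|^2/2}.
\end{equation}

Let $\tilde G$ be $G$ truncated to $[-2r,2r]$, and put $g=\psi*\tilde G$. If $|G(x)|\le r$, then $\tilde G=G$ on the ball of radius $r$ about $x$. Taylor's formula for $G$ at $x$ has remainder $O(a^{1-\alpha}|x'-x|^\alpha)$, and so $|g(x)-G(x)|\lesssim a^{1-\alpha}u^{-\alpha}$. At all other real points $|g-\tilde G|\lesssim1/u$, since $\tilde G$ is Lipschitz. Thus $|g|\lesssim r$ on $\R^d$, and
\begin{equation}\label{eq:gsign}
\sigma g\ge\tfrac12\min(|G|,r)\qquad\text{where }|G|\ge\tau.
\end{equation}
By \eqref{eq:psi}, $|g(x+iy)|\lesssim ru^de^{2u^2+|y|^2}$ everywhere. If $|G(x)|\ge3r$, then $\tilde G$ is constant on the ball of radius $r$ about $x$. Subtracting that constant before applying \eqref{eq:psi} gives the better bound
\[
|g(x+iy)|\lesssim r+ru^de^{2u^2-r^2/4+|y|^2}\lesssim re^{|y|^2}.
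\]

\emph{The envelope.} Let $\Lambda'=[-1,a+1]^d$. Let $U$ be the set of $x\in\Lambda'$ such that $|G(x)|\ge4r$, and either $|G(x)|\le9r$ or $\operatorname{dist}(x,\partial\Lambda)\le3$. Put
\[
q=\gamma*(\Ind_U+e^{-r^2/4}\Ind_{\Lambda'}),\qquad f=gq.
\]
On $\Lambda$ we have $q\gtrsim e^{-r^2/4}$. At the points in (b) we have $q\gtrsim1$, since the unit ball about such a point lies in $U$. With \eqref{eq:gsign} this proves (a) and (b).

By \eqref{eq:layer}, $\int q$ and $|q|_{\mathcal B}$ are $O(ra^{d-1})$, so $|f|_{\mathcal B}\lesssim r^2a^{d-1}$. Further, $q\le2$ on $\R^d$, and $q\lesssim e^{-r^2/4}$ where $|G|\le3r$. As $r^2/4=25u^2/4>4u^2$, the two bounds on $g$ give $|g(x+iy)|^2q(x)\lesssim r^2e^{2|y|^2}$ for all $x,y$. Finally, $|q(x+iy)|\le e^{|y|^2/2}q(x)$. Therefore
\[
\|f\|_\HH^2=\int|gq|^2\,d\mu\lesssim r^2\iint q(x)e^{-|y|^2}\,dx\,dy\lesssim a^{d-1}r^3.\qedhere
\]
\end{proof}

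\begin{thebibliography}{99}\small
\bibitem{AKRT} Afkham, B. M., Knudsen, K., Rasmussen, A. K. and Tarvainen, T. (2023). A Bayesian approach for consistent reconstruction of inclusions. arXiv:2308.13673.
\bibitem{AGR} Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. \emph{Scand. J. Stat.} \textbf{40} 549--570.
\bibitem{Ba} Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} \textbf{14} 187--214.
\bibitem{Bo} Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} \textbf{12} 239--252.
\bibitem{Ca} Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} \textbf{2} 1281--1299.
\bibitem{DIS} Dunlop, M. M., Iglesias, M. A. and Stuart, A. M. (2017). Hierarchical Bayesian level set inversion. \emph{Stat. Comput.} \textbf{27} 1555--1584.
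\bibitem{GGV} Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} \textbf{28} 500--531.
\bibitem{GV} Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} \textbf{35} 192--223.
\bibitem{GRS} Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. \emph{Adv. Neural Inf. Process. Syst.} \textbf{35}.
\bibitem{Ha} Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} \textbf{130} 415--440.
\bibitem{ILS} Iglesias, M. A., Lu, Y. and Stuart, A. M. (2016). A Bayesian level set method for geometric inverse problems. \emph{Interfaces Free Bound.} \textbf{18} 181--217.
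\bibitem{KO} Kim, K. and Ohn, I. (2026). Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715.
\bibitem{KT} Korostelev, A. P. and Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer, New York.
\bibitem{Kr} Krishnapur, M. (2006). Overcrowding estimates for zeroes of planar and hyperbolic Gaussian analytic functions. \emph{J. Stat. Phys.} \textbf{124} 1399--1423.
\bibitem{KL} Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} \textbf{116} 133--157.
\bibitem{LG} Li, M. and Ghosal, S. (2017). Bayesian detection of image boundaries. \emph{Ann. Statist.} \textbf{45} 2190--2217. arXiv:1508.05847.
\bibitem{MT} Mammen, E. and Tsybakov, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. \emph{Ann. Statist.} \textbf{23} 502--524.
\bibitem{NSV} Nazarov, F., Sodin, M. and Volberg, A. (2003). Local dimension-free estimates for volumes of sublevel sets of analytic functions. \emph{Israel J. Math.} \textbf{133} 269--283.
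\bibitem{RS} Rousseau, J. and Szab\'o, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{Ann. Statist.} \textbf{45} 833--865.
\bibitem{SM} Syring, N. and Martin, R. (2020). Robust and rate-optimal Gibbs posterior inference on the boundary of a noisy image. \emph{Ann. Statist.} \textbf{48} 1498--1513.
\bibitem{VZ} van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.} \textbf{37} 2655--2675.
\bibitem{EGR} van Erven, T., Gr\"unwald, P. and de Rooij, S. (2012). Catching up faster by switching sooner: a predictive approach to adaptive estimation with an application to the AIC--BIC dilemma. \emph{J. R. Stat. Soc. Ser. B} \textbf{74} 361--417.
\end{thebibliography}

\end{document}
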